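\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Limits of the Oja Dissensus Algorithm on Incomplete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Al-Abri and Zhang showed that the Oja flow driven by the covariance of the opinions has stable dissensus equilibria on a complete unsigned graph. This paper studies how much of that result survives when each agent uses the covariance of its closed neighborhood in a connected undirected graph. A dissensus is stable if and only if at most one agent agrees with all of its neighbors, but it can be approached very slowly. For $N$ agents and minimum degree at least $\alpha N$, where $1/(k+1)<\alpha<1/k$ for an integer $k$, the worst-case relaxation time of a stable dissensus is $\Theta(N^{2k-1})$. It is $\Theta(N^{2\lfloor k/2\rfloor})$ if every agent has a disagreeing neighbor. On trees, the two worst cases are $4^{N/5}$ and $2^{N/5}$ up to polynomial factors. On some bounded-degree graphs, an open set of nonlinear trajectories converges to dissensus but needs exponential time. Finally, for all large $N$, deleting $154$ suitable edges from the complete graph creates a stable equilibrium that is neither consensus nor dissensus. The results hold on spheres of every dimension.
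\end{abstract}

\section{Introduction}

Opinion dynamics describe how the members of a social network revise their views in response to their neighbors. When an opinion is a direction, it lies on a unit sphere. Two outcomes are then of particular interest: consensus, and dissensus, in which the group forms two antipodal camps. An algorithm for either outcome is useful on a large network only if it tolerates missing links and settles in a reasonable time.

Averaging algorithms meet both requirements. On spheres of dimension at least two, they reach consensus almost globally on every connected undirected graph \cite{markdahl}. On the circle, consensus is the only stable state once each agent is linked to more than three quarters of the others \cite{kst}. Directed graphs can destroy almost global convergence \cite{sidorenko}. Dissensus is usually obtained from negative weights \cite{altafini,caponigro}. With weights $\pm1$ consistent with the two camps, a change of signs gives the ordinary Laplacian, so the relaxation time is $O(N^2)$ \cite{fiedler}. The simple random walk also has polynomial relaxation time on every fixed connected graph \cite{aksoy}, although exponential times occur when the graph changes with time \cite{avin,olshevsky}.

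Zhang, Al-Abri and Zhang \cite{zhang21} obtained dissensus without negative weights. Their agents run the Oja principal component analysis (PCA) flow \cite{oja} on the current covariance of the opinions. They established local stability of dissensus on the complete graph and named incomplete networks as future work. A variant based on second moments appears in \cite{zhang22}, and Li \cite{li} gives a common framework for all-to-all systems of this type. We know of no earlier convergence-time bound for the covariance algorithm on incomplete graphs. In this paper, we determine when its local stability extends to such graphs, and we show that its speed and global behavior can be far worse than those of averaging.

The difficulty is that subtracting the local mean creates weights that are not present in the graph. Near a dissensus, an agent who sees both camps pays the same total attention to each, however few of its neighbors belong to one of them. The linearization is therefore a Markov chain that need not be reversible, and it can have a strong drift on a fixed, undirected and unweighted graph. Its jump rule is that of the Fairwalk graph embedding method \cite{fairwalk}, applied to closed neighborhoods. Our lower bound uses chains of nearly complete blocks, which are familiar extremal graphs for the diameter and the spectral gap \cite{erdos,zhu}, with one dissenting agent in each block. Our upper bound refines the counting of distance layers used for the diameter \cite{erdos}.

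The paper makes three contributions. The first is an exact stability criterion for dissensus on every connected graph (Theorem~\ref{thm:stable}). The second concerns the worst-case relaxation time. We find (i) its exact order for minimum degree $\alpha N$ when $1/\alpha$ is not an integer, and the asymptotics of its logarithm for growing sublinear minimum degree (Theorem~\ref{thm:main}), (ii) a corresponding lower bound for the nonlinear flow (Theorem~\ref{thm:lower}), and (iii) its exact exponential growth rate on trees (Theorem~\ref{thm:tree}). The third is an example in which a bounded number of missing edges keeps an open set of initial opinions away from dissensus forever (Theorem~\ref{thm:example}).

Section~\ref{sec:problem} sets up the model. Stability is treated in Section~\ref{sec:stability}, relaxation times in Section~\ref{sec:time}, and the nearly complete example in Section~\ref{sec:example}. Section~\ref{sec:conclusion} concludes, and the longer proofs are collected in Section~\ref{proofs}.

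\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ agents, indexed by the vertices of a graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$. Agent $i$ holds an opinion $\bm{v}_i\in\mathbb{S}^{d-1}$, where $d\ge2$.

\begin{assumption}
The graph $\mathcal{G}$ is fixed, connected, undirected, unweighted and unsigned.
\end{assumption}

Let $\mathcal{N}_i$ consist of $i$ and its neighbors, and put $n_i=|\mathcal{N}_i|$ and $\bar{\bm{v}}_i=\frac1{n_i}\sum_{j\in\mathcal{N}_i}\bm{v}_j$. The opinions obey
\begin{align}\label{dyn}
\dot{\bm{v}}_i&=(\bm{I}-\bm{v}_i\bm{v}_i^\intercal)\bm{C}_i\bm{v}_i,\\
\bm{C}_i&=\sum_{j\in\mathcal{N}_i}(\bm{v}_j-\bar{\bm{v}}_i)(\bm{v}_j-\bar{\bm{v}}_i)^\intercal.\notag
\end{align}

\begin{remark}
In \cite{zhang21}, the interaction is described through the covariance among neighbors, but it is written out only for the complete graph. On that graph, \eqref{dyn} is exactly their varying-covariance model, with the same time scale.
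\end{remark}

\begin{definition}[Dissensus Pattern]
A \emph{pattern} is a nonconstant vector $s\in\{-1,1\}^{\mathcal{V}}$. It determines the manifold of dissensus equilibria
\begin{align*}
\mathcal{D}_s=\{(s_1\bm{q},\dots,s_N\bm{q}):\bm{q}\in\mathbb{S}^{d-1}\}.
\end{align*}
The pattern is \emph{stable} if the set $\mathcal{D}_s$ is Lyapunov stable. Agent $i$ is \emph{unopposed} if $s$ is constant on $\mathcal{N}_i$, and \emph{opposed} otherwise. The pattern is \emph{fully opposed} if all agents are opposed.
\end{definition}

\begin{definition}[Relaxation Time]
The \emph{relaxation time} $T(\mathcal{G},s)$ of a stable pattern is the maximum of $1/|\mathrm{Re}\,\mu|$ over the nonzero eigenvalues $\mu$ of the linearization of \eqref{dyn} on $(\mathbb{S}^{d-1})^N$ at a point of $\mathcal{D}_s$. Among graphs with $N$ vertices and minimum degree at least $\delta$, let $T_0(N,\delta)$ be its maximum over fully opposed patterns, and $T_1(N,\delta)$ its maximum over all stable patterns.
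\end{definition}

We will see that fully opposed patterns are stable and that these times do not depend on $d$. Our aims are to identify the stable patterns, to determine $T_0$ and $T_1$, and to decide whether a large minimum degree excludes other attractors.

Besides the center manifold theorem \cite{khalil}, we use three standard facts.
\begin{itemize}
\item[(F1)] If a directed graph with positive weights has a vertex reachable from all others, then zero is a simple eigenvalue of its Laplacian, and all other eigenvalues have positive real part.
\item[(F2)] If continuous weights $w_{ij}(t)$, $j\in\mathcal{N}_i$, stay between two positive constants, then every solution of $\dot y_i=\sum_{j\in\mathcal{N}_i}w_{ij}(t)(y_j-y_i)$ converges to consensus \cite{moreau}.
\item[(F3)] Let $\mathcal{M}$ be a compact manifold of equilibria of a smooth vector field. Suppose that at each of its points the eigenvalue zero has algebraic multiplicity $\dim\mathcal{M}$ and all other eigenvalues have negative real part. Then $\mathcal{M}$ is stable, and all nearby trajectories converge exponentially to points of $\mathcal{M}$ \cite{pruss}.
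\end{itemize}

\section{Stability of Dissensus on Incomplete Networks}\label{sec:stability}

In this section, we rewrite \eqref{dyn} near $\mathcal{D}_s$ as a consensus system and use this form to characterize the stable patterns.

\subsection{Consensus Form of the Dynamics}

For $j\in\mathcal{N}_i$, define
\begin{align}\label{aij}
a_{ij}=\frac{2}{n_i}\,\big|\{l\in\mathcal{N}_i:s_l\ne s_j\}\big|,
\end{align}
and let $(\bm{L}f)_i=\sum_{j\in\mathcal{N}_i}a_{ij}(f_i-f_j)$. If $i$ is unopposed, row $i$ of $\bm{L}$ vanishes. Otherwise $2/n_i\le a_{ij}\le2$ for all $j\in\mathcal{N}_i$.

Fix a unit vector $\bm{q}$ and put $\bm{x}_i=s_i\bm{v}_i$. On the hemisphere $\langle\bm{x}_i,\bm{q}\rangle>0$, we use the usual central projection
\begin{align*}
\bm{y}_i=\bm{x}_i/\langle\bm{x}_i,\bm{q}\rangle-\bm{q}\in\bm{q}^\perp.
\end{align*}
Let $r_0=(8(\Delta+1))^{-1/2}$, where $\Delta$ is the maximum degree.

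\begin{lemma}\label{lem:form}
In these coordinates, \eqref{dyn} reads
\begin{align}\label{cons}
\dot{\bm{y}}_i=\sum_{j\in\mathcal{N}_i}w_{ij}(\bm{y})(\bm{y}_j-\bm{y}_i),\qquad w_{ij}(\bm{0})=a_{ij}.
\end{align}
Hence the linearization at $\bm{y}=\bm{0}$ is $-\bm{L}\otimes\bm{I}_{d-1}$. If $s$ is fully opposed and $\max_l\|\bm{y}_l\|\le r_0$, then
\begin{align}\label{wbound}
a_{ij}/2\le w_{ij}\le2a_{ij}.
\end{align}
\end{lemma}
\begin{proof}
The numbers $\langle\bm{v}_j-\bar{\bm{v}}_i,\bm{v}_i\rangle$ sum to zero over $j\in\mathcal{N}_i$, so $\bm{C}_i\bm{v}_i=\sum_j\langle\bm{v}_j-\bar{\bm{v}}_i,\bm{v}_i\rangle\bm{v}_j$. Therefore $\dot{\bm{x}}_i=(\bm{I}-\bm{x}_i\bm{x}_i^\intercal)\sum_jb_{ij}\bm{x}_j$, where
\begin{align}\label{bij}
b_{ij}=\langle\bm{x}_i,\bm{x}_j\rangle-\frac{s_j}{n_i}\sum_{l\in\mathcal{N}_i}s_l\langle\bm{x}_i,\bm{x}_l\rangle.
\end{align}
The differential of the projection at $\bm{x}_i$ sends $\bm{x}_j$ to $(\bm{y}_j-\bm{y}_i)\langle\bm{x}_j,\bm{q}\rangle/\langle\bm{x}_i,\bm{q}\rangle$, and in particular it annihilates $\bm{x}_i$. This gives \eqref{cons} with $w_{ij}=b_{ij}\langle\bm{x}_j,\bm{q}\rangle/\langle\bm{x}_i,\bm{q}\rangle$.

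If all $\|\bm{y}_l\|\le r_0$, then $\|\bm{x}_l-\bm{q}\|\le r_0$, so $1-\langle\bm{x}_i,\bm{x}_l\rangle\le2r_0^2$. Thus $|b_{ij}-a_{ij}|\le4r_0^2\le1/(2n_i)\le a_{ij}/4$. Since $r_0\le1/4$, the ratio $\langle\bm{x}_j,\bm{q}\rangle/\langle\bm{x}_i,\bm{q}\rangle$ lies in $[0.9,1.1]$, and \eqref{wbound} follows.
\end{proof}

\subsection{Stability Criterion and Region of Attraction}

\begin{theorem}\label{thm:stable}
A pattern is stable if and only if at most one agent is unopposed. In that case, all trajectories starting near $\mathcal{D}_s$ converge exponentially to points of $\mathcal{D}_s$. If $s$ is fully opposed, then every initial state with $\max_i\|\bm{y}_i\|\le r_0$ keeps this bound and converges to a point of $\mathcal{D}_s$.
\end{theorem}
\begin{proof}
Suppose that at most one agent is unopposed. That agent, or any agent if there is none, is reachable from all others along arcs with $a_{ij}>0$. Since $\dim\mathcal{D}_s=d-1$, stability and exponential convergence follow from Lemma~\ref{lem:form}, (F1) and (F3).

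If $s$ is fully opposed, the weights in \eqref{cons} are positive on a neighborhood of the set $\max_i\|\bm{y}_i\|\le r_0$. The convex hull of the $\bm{y}_i$ cannot grow there, so this set is forward invariant. Convergence follows from \eqref{wbound} and (F2).

Instability with two or more unopposed agents is caused by the cubic terms. It is proved in Section~\ref{pf:unstable}.
\end{proof}

\begin{remark}\label{rem:complete}
On the complete graph, every pattern is fully opposed and $a_{ij}$ does not depend on $i$. If the camps have sizes $N_1$ and $N_2$, all nonzero eigenvalues of $\bm{L}$ equal $4N_1N_2/N$. This recovers the local stability result of \cite{zhang21}, with $T=N/(4N_1N_2)\le1/2$.
\end{remark}

\begin{remark}
The order of $r_0$ cannot be improved. On the complete graph with $N$ odd, put one agent at angle $\pi$ on a great circle and half of the others at each of the angles $\pm\theta$, where $\tan(\theta/2)=N^{-1/2}$. The covariance in that plane is diagonal, with equal entries $\frac{N-1}{N}(1+\cos\theta)^2$ and $(N-1)\sin^2\theta$. This is therefore an equilibrium other than dissensus, with all $\|\bm{y}_i\|=O(r_0)$.
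\end{remark}

\section{Worst-Case Relaxation Time}\label{sec:time}

The main result of this section is the following.

\begin{theorem}\label{thm:main}
Let $N\to\infty$.
\begin{itemize}
\item[(i)] Fix an integer $k\ge1$ and $\frac1{k+1}<\alpha<\frac1k$. For $\delta=\lceil\alpha N\rceil$,
\begin{align*}
T_0(N,\delta)=\Theta(N^{2\lfloor k/2\rfloor}),\quad T_1(N,\delta)=\Theta(N^{2k-1}),
\end{align*}
with constants depending only on $\alpha$.
\item[(ii)] If $\delta\to\infty$ and $\delta=o(N)$, then
\begin{align*}
\log T_0\sim\frac N\delta\log\delta,\qquad\log T_1\sim\frac{2N}\delta\log\delta.
\end{align*}
\item[(iii)] If $\delta\ge1$ is fixed, then $T_0$ and $T_1$ are $2^{\Theta(N)}$.
\end{itemize}
\end{theorem}

For example, if every agent must be linked to $15\%$ of the group, the two worst cases have orders $N^6$ and $N^{11}$. We prove the lower bounds first and then match them.

\subsection{Lower Bound for Chains of Nearly Complete Blocks}

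\begin{theorem}\label{thm:lower}
Let $p$ be an integer with $2000\le p\le N$, let $k=\lfloor N/p\rfloor$, and let $\delta\le p-2$. Then
\begin{align*}
T_1(N,\delta)&\ge(p/500)^{2k-1},\\
T_0(N,\delta)&\ge\tfrac14(p/500)^{2\lfloor k/2\rfloor}.
\end{align*}
If $k\ge2$, there are a graph with $N$ vertices and all degrees in $[p-1,2p+1]$, two agents $i,j$, and a nonempty open set of initial states with the following property. Every trajectory of \eqref{dyn} from this set converges to dissensus, but for both signs
\begin{align}\label{slow}
\|\bm{v}_i(t)\pm\bm{v}_j(t)\|\ge\frac1{12\sqrt{p+1}}
\end{align}
whenever $0\le t\le\frac1{10}(p/500)^{2\lfloor k/2\rfloor}$.
\end{theorem}
\begin{proof}
\emph{The graphs.} An \emph{arm} consists of blocks $r=1,\dots,m$ of sizes $p_r\in[p,2p]$. Block $r$ contains a dissenter $z_r$, a pair $B_r$ of ports, and a remaining set $X_r$. It has all internal edges except the one between its two ports. For $r<m$, both ports in $B_r$ are joined to $z_{r+1}$. The majority $X_r\cup B_r$ has sign $(-1)^r$, and $z_r$ has the opposite sign.

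The graph $\mathcal{G}_0$, defined for $k\ge2$, consists of two arms with $m=\lfloor k/2\rfloor$, whose last pairs of ports are joined by two disjoint edges. Its pattern is fully opposed, and its degrees lie in $[p-1,2p+1]$.

The graph $\mathcal{G}_1$ is one arm with $m=k$ and a modified last block. There $B_m=\{o\}$ is a single vertex, and the only missing internal edge is $oz_m$. Only $o$ is unopposed, and all degrees are at least $p-2$. In both graphs, the block sizes can be chosen to sum to $N$.

\emph{The weights.} An opposed majority member $i$ of block $r$ has $n_i=p_r$, and $z_r$ is its only disagreeing neighbor. By \eqref{aij}, it gives weight at least $1$ to $z_r$ and at most $2/p$ to each other neighbor. The dissenter $z_r$ gives weight at most $6/p$ to each majority member of its block, and at most $6$ to them in total. For $r\ge2$, it gives weight at least $1$ to each port in $B_{r-1}$.

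\emph{A barrier.} Let $\rho=500/p\le1/4$ and $\beta_r=\rho^{2(m-r)}\beta_m$, where $\beta_m=\rho$ for $\mathcal{G}_0$ and $\beta_m=1$ for $\mathcal{G}_1$. On one arm, define
\begin{align*}
f=\begin{cases}\rho\beta_r&\text{at }z_r,\\ (\rho+16/p)\beta_r&\text{on }X_r,\\ \beta_r&\text{on }B_r,\end{cases}
\end{align*}
and put $f=1$ outside that arm. Take any weights satisfying \eqref{wbound}, and let $D_i=\sum_jw_{ij}(f_j-f_i)$. Then $D_i\le0$ wherever $f_i=1$. For the other agents of $X_r$ and $B_r$, and for $z_r$ with $r\ge2$, the bounds on the weights give, respectively,
\begin{align*}
D_i/\beta_r&\le-\tfrac12\cdot\tfrac{16}{p}+2\cdot\tfrac4p=0,\\
D_i/\beta_r&\le-\tfrac12(1-\rho)+\tfrac{4}{p\rho}<0,\\
D_i/\beta_r&\le-\rho(1-\rho)+12\cdot\tfrac{16}p+2\cdot\tfrac{12}p\le\tfrac{216-375}{p}<0.
\end{align*}
Let $\gamma=f_{z_1}$, which is $\rho^{2m}$ for $\mathcal{G}_0$ and $\rho^{2m-1}$ for $\mathcal{G}_1$. At the remaining agent, $D_{z_1}\le216\beta_1/p\le\gamma/2$. Thus $g=1-f\ge0$ satisfies
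\begin{align}\label{sub}
\sum_jw_{ij}(g_j-g_i)\ge-\gamma g_i\qquad\text{for all }i.
\end{align}
Hence $e^{-\gamma t}g$ is a subsolution of the scalar consensus system, even when the weights vary in time. By comparison, a solution that starts above $g$ stays above $e^{-\gamma t}g$.

\emph{The bound on $T_1$.} In $\mathcal{G}_1$, the vectors vanishing at $o$ form an invariant subspace of $\bm{L}$ whose spectrum consists of the nonzero eigenvalues. It contains $g$, and $e^{-t\bm{L}}g\ge e^{-\gamma t}g$. Therefore $T\ge1/\gamma$.

\emph{The bound on $T_0$.} For $k=1$, use Remark~\ref{rem:complete} with $N_1=1$. For $k\ge2$, there are $\pi_i>0$ on $\mathcal{G}_0$ with $\pi_ia_{ij}=\pi_ja_{ji}$. Indeed, take $\pi$ constant on each majority. The dissenters and majorities are arranged along a path, and each consecutive pair imposes just one ratio.

Thus $\bm{L}$ is self-adjoint and positive semidefinite for the inner product weighted by $\pi$. The functions $g$ of the two arms have disjoint supports, and their Rayleigh quotients are at most $\gamma$ by \eqref{sub}. On their span, the quotient is at most $2\gamma$. The min-max principle gives $T\ge1/(2\gamma)$.

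\emph{The nonlinear bound.} In $\mathcal{G}_0$, fix a unit vector $\bm{e}\perp\bm{q}$ and put $\zeta_i=\langle\bm{y}_i,\bm{e}\rangle$. Consider the open set on which all $\|\bm{y}_i\|<r_0$, with $\zeta_i>r_0/2$ on the first arm and $\zeta_i<-r_0/2$ on the second. By Theorem~\ref{thm:stable}, its trajectories converge to $\mathcal{D}_s$ and satisfy \eqref{wbound} at all times.

Initially $\zeta+r_0\ge\frac32r_0g$, with $g$ taken from the first arm. Since $\gamma\le1/16$, for $t\le1/(10\gamma)$ we obtain
\begin{align*}
\zeta_{z_1}(t)\ge-r_0+\tfrac32r_0e^{-\gamma t}(1-\gamma)\ge r_0/4.
\end{align*}
Likewise $\zeta\le-r_0/4$ at the first dissenter of the second arm. For these two agents, $\|\bm{x}_i-\bm{x}_j\|\ge r_0/3$ and $\|\bm{x}_i+\bm{x}_j\|\ge1$. As $r_0\ge1/(4\sqrt{p+1})$, this proves \eqref{slow}.
\end{proof}

With $p=2000$, the degrees and the accuracy in \eqref{slow} are bounded independently of $N$, while the time is exponential in $N$.

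\subsection{Matching Upper Bound}

\begin{theorem}\label{thm:upper}
Let $n=\delta+1\le N$, $0<\epsilon<1$ and $k=\lfloor N/((1-\epsilon)n)\rfloor$. Then
\begin{align*}
T_0(N,\delta)&\le(10/\epsilon)^{4N/n}\,n^{2\lfloor k/2\rfloor},\\
T_1(N,\delta)&\le(10/\epsilon)^{4N/n}\,n^{2k-1}.
\end{align*}
\end{theorem}

The proof uses two lemmas. The first concerns only the graph. Put $R_{ij}=1/(2n_i)$ for $j\in\mathcal{N}_i$ and $R_{ij}=0$ otherwise, and let
\begin{align*}
\ell=\lfloor3N/n\rfloor,\quad\kappa=(\epsilon/4)^{3N/n},\quad\bm{K}=\textstyle\sum_{t=0}^{\ell}\bm{R}^t.
\end{align*}

\begin{lemma}\label{lem:layers}
Suppose that all $n_i\ge n$, and let $i,j$ be at distance $m$. Then $m<\ell$ and
\begin{align}
(\bm{R}^m)_{ij}&\ge\kappa\,n^{-(2k-1)},\label{hit}\\
\sum_l\min(K_{il},K_{jl})&\ge\eta:=\frac{\epsilon n\kappa}{2N}\,n^{-2\lfloor k/2\rfloor}.\label{meet}
\end{align}
\end{lemma}
The proof is in Section~\ref{pf:layers}. For an agent $o$, let $\bm{L}^o$ be $\bm{L}$ with row and column $o$ removed.

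\begin{lemma}\label{lem:hit}
Suppose that $h_o=0$, and that $h_i>0$ and $(\bm{L}h)_i\ge1$ for all $i\ne o$. Then every eigenvalue of $\bm{L}^o$ has real part at least $1/\max_ih_i$.
\end{lemma}
\begin{proof}
Let $f$ be an eigenvector for $\mu$, extended by $f_o=0$. Scale it so that $|f|\le h$ and $f_i=h_i$ for some $i\ne o$. Then $h_i\,\mathrm{Re}\,\mu=\sum_ja_{ij}(h_i-\mathrm{Re}\,f_j)\ge(\bm{L}h)_i\ge1$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:upper}:}
Let an opposed agent $i$ have $n_i^+$ and $n_i^-$ members of the two camps in $\mathcal{N}_i$. By \eqref{aij}, for $j\in\mathcal{N}_i$,
\begin{align*}
\lambda_i&:=\sum_{l\in\mathcal{N}_i}a_{il}=\frac{4n_i^+n_i^-}{n_i}\ge2,\\
P_{ij}&:=\frac{a_{ij}}{\lambda_i}=\frac1{2n_i^{s_j}}\ge R_{ij}.
\end{align*}
The $P_{ij}$ are transition probabilities of a Markov chain.

Suppose first that $o$ is the only unopposed agent. A shortest path to $o$ visits only opposed agents before its end. By \eqref{hit}, the chain reaches $o$ within $\ell$ steps with probability at least $\kappa n^{-(2k-1)}$ from any start. The expected number $h_i$ of steps from $i$ to $o$ is thus at most $\ell n^{2k-1}/\kappa$, and $(\bm{L}h)_i=\lambda_i$ for $i\ne o$. The nonzero eigenvalues of $\bm{L}$ are those of $\bm{L}^o$, so Lemma~\ref{lem:hit} gives $T\le\ell n^{2k-1}/\kappa$.

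Now let $s$ be fully opposed, and let $\nu$ be the stationary distribution of $\bm{P}$. Let $\bm{L}f=\mu f$ with $\mu\ne0$ and $f\neq0$, and put
\begin{align*}
E=\tfrac12\sum_{i,j}\nu_iP_{ij}|f_i-f_j|^2,\quad V=\tfrac12\sum_{i,j}\nu_i\nu_j|f_i-f_j|^2.
\end{align*}
For $\pi_i=\nu_i/\lambda_i$, stationarity gives $\sum_i\pi_if_i=0$ and $E=\mathrm{Re}\,\mu\sum_i\pi_i|f_i|^2$. Since $\pi_i\le\nu_i/2$,
\begin{align*}
\sum_i\pi_i|f_i|^2=\min_{c\in\mathbb{C}}\sum_i\pi_i|f_i-c|^2\le V/2.
\end{align*}
The Cauchy--Schwarz inequality along $t$ steps of the stationary chain gives $\sum_{i,l}\nu_i(\bm{P}^t)_{il}|f_i-f_l|^2\le2t^2E$. By \eqref{meet},
\begin{align*}
\eta|f_i-f_j|^2\le2\sum_l\big(K_{il}|f_i-f_l|^2+K_{jl}|f_j-f_l|^2\big).
\end{align*}
Averaging with weights $\nu_i\nu_j$ and using $\bm{R}\le\bm{P}$ entrywise, we get $\eta V\le4\ell^3E$. Hence $T\le2\ell^3/\eta$.

With $x=N/n\ge1$, the factor in front of the power of $n$ is in both cases at most
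\begin{align*}
\frac{108x^4}{\epsilon}\Big(\frac4\epsilon\Big)^{3x}\le\Big(\frac{6912}{\epsilon^4}\Big)^x\le\Big(\frac{10}\epsilon\Big)^{4x},
\end{align*}
where we used $x^4\le108^{x-1}$. Since $2\lfloor k/2\rfloor\le2k-1$, both bounds follow.\hfill$\blacksquare$

\smallskip
\noindent\emph{Proof of Theorem~\ref{thm:main}:}
Apply Theorem~\ref{thm:lower} with $p=\max(\delta+2,2000)$. In case (i), $\lfloor N/p\rfloor=k$ for large $N$. Apply Theorem~\ref{thm:upper} with a fixed $\epsilon$ such that $(1-\epsilon)\alpha>1/(k+1)$ in case (i), with $\epsilon=1/\log\delta$ in case (ii), and with $\epsilon=1/2$ in case (iii).\hfill$\blacksquare$

\begin{remark}
The slowdown is due to centering. If $\bm{C}_i$ is replaced by $\sum_{j\in\mathcal{N}_i}\bm{v}_j\bm{v}_j^\intercal$, the second term of \eqref{bij} disappears. Then $\bm{L}$ is the ordinary Laplacian and $T=O(N^2)$, but consensus becomes stable too.
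\end{remark}

\subsection{Exact Growth Rate on Trees}

\begin{theorem}\label{thm:tree}
For $N\ge12$, let $T_0^{\rm tree}$ and $T_1^{\rm tree}$ be the largest relaxation times of fully opposed patterns and of stable patterns on trees with $N$ vertices. Then
\begin{align*}
\tfrac1{20}\,2^{N/5}&\le T_0^{\rm tree}\le N^3\,2^{N/5},\\
\tfrac1{20}\,4^{N/5}&\le T_1^{\rm tree}\le N^3\,4^{N/5}.
\end{align*}
The lower bounds hold for trees of maximum degree $5$.
\end{theorem}

On a suitable tree, slow patterns are also the overwhelming majority.

\begin{theorem}\label{thm:typical}
For every $m\ge1$, there is a tree with $14m+4$ vertices and maximum degree $5$ on which at most a fraction $2e^{-m/1152}$ of the fully opposed patterns have $T<2^{m/12}/4$.
\end{theorem}
Both theorems are proved in Section~\ref{pf:trees}.

\section{Failure of Dissensus on a Nearly Complete Network}\label{sec:example}

The upper bounds above are local. The next example shows that they have no almost global counterpart, even at minimum degree $N-20$.

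Choose disjoint sets $\mathcal{A},\mathcal{B},\mathcal{Z}$ of $6$, $6$ and $8$ vertices of the complete graph. Among these $20$ vertices, keep only the $36$ edges between $\mathcal{A}$ and $\mathcal{B}$. This deletes $\binom{20}2-36=154$ edges. The remaining $N-20$ agents form a set $\mathcal{K}$ and are still adjacent to everyone.

\begin{theorem}\label{thm:example}
There is an absolute constant $N_0$ such that the following holds on this graph for all $N\ge N_0$ and $d\ge2$. The system \eqref{dyn} has an equilibrium on a great circle with $\mathcal{K},\mathcal{A},\mathcal{B},\mathcal{Z}$ at the four distinct angles $0,\theta_N,-\theta_N,\pi$, where $\cos\theta_N\to\sqrt{5/24}$. Its orbit under the orthogonal group is stable, and every nearby trajectory converges to a point of that orbit. In particular, a nonempty open set of initial states approaches neither consensus nor dissensus.
\end{theorem}

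The proof is in Section~\ref{pf:example}. The groups $\mathcal{A}$ and $\mathcal{B}$ hold each other away from the axis of the large group $\mathcal{K}$. The group $\mathcal{Z}$, which they do not see, keeps $\mathcal{K}$ from splitting or turning.

\section{Conclusion}\label{sec:conclusion}

On a connected graph, a dissensus of the covariance algorithm is stable exactly when at most one agent is unopposed. Its worst-case relaxation time is polynomial when the minimum degree is linear in $N$, with the exponents of Theorem~\ref{thm:main}, and it is exponential on trees. A bounded number of missing edges can prevent dissensus from an open set of initial states.

We have not determined the exponents when $1/\alpha$ is an integer, and we make no claim about the time needed from uniformly random initial opinions. The constant $N_0$ has not been computed, and the least number of deleted edges that can replace $154$ is left open.

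\section{Proofs}\label{proofs}

\subsection{Instability in Theorem~\ref{thm:stable}}\label{pf:unstable}

Let $U$ be the set of unopposed agents, with $|U|\ge2$. Configurations on a great circle form an invariant set, so we may take $\bm{x}_i=(\cos\theta_i,\sin\theta_i)$. Then $\dot\theta_i=\sum_jb_{ij}\sin(\theta_j-\theta_i)$. We work modulo constant vectors, so that $\mathcal{D}_s$ becomes the origin. For $i\in U$, expanding \eqref{bij} gives $\dot\theta_i=G_i(\theta)+O(\|\theta\|^5)$, where
\begin{align}\label{cubic}
G_i(\theta)=\frac1{4n_i}\sum_{j,l\in\mathcal{N}_i}(\theta_j-\theta_l)^2(2\theta_i-\theta_j-\theta_l).
\end{align}

The principal submatrix of $\bm{L}$ on $\mathcal{V}\setminus U$ has eigenvalues with positive real part, by (F1) with $U$ merged into one vertex. Each $u\in\mathbb{R}^U$ therefore has a unique extension $Hu\in\ker\bm{L}$, and these extensions form the center subspace. There is a local center manifold $\theta=Hu+O(\|u\|^2)$, parametrized by $u=\theta|_U$, on which
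\begin{align}\label{reduced}
\dot u=G(Hu)+O(\|u\|^4)
\end{align}
modulo constants.

Let $u$ be nonconstant. By connectivity, some maximizer $i$ of $Hu$ has a neighbor with a smaller value. Since $(\bm{L}Hu)_i=0$, this agent belongs to $U$, and $G_i(Hu)>0$ by \eqref{cubic}. In the same way, some minimizer lies in $U$ and has $G_i(Hu)<0$. Hence the norm $\mathrm{osc}(u)=\max u-\min u$ has positive right derivative along every nonconstant solution of $\dot u=G(Hu)$.

By compactness, there are $\tau,\sigma>0$ such that all solutions of this cubic system with $\mathrm{osc}(u(0))=1$ exist on $[0,\tau]$ and have $\mathrm{osc}(u(\tau))\ge1+2\sigma$. Now start \eqref{reduced} with $\mathrm{osc}(u)=\epsilon$. In the variable $u/\epsilon$ and the time $\epsilon^2t$, it is an $O(\epsilon)$ perturbation of the cubic system. For all $\epsilon$ below a fixed $\epsilon_0>0$, the oscillation therefore grows by a factor of at least $1+\sigma$ in time $\tau/\epsilon^2$. Iterating, trajectories that start arbitrarily close to the origin reach oscillation $\epsilon_0$.\hfill$\blacksquare$

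\subsection{Proof of Lemma~\ref{lem:layers}}\label{pf:layers}

Let $S_0,\dots,S_D$ be the nonempty distance layers around $j$, so that $i\in S_m$, and put $S_{D+1}=\emptyset$. Taking every third vertex of a shortest path gives disjoint closed neighborhoods. Hence $D+1\le3N/n$, and $m<\ell$.

Call a set \emph{large} if it has at least $(1-\epsilon)n$ vertices. At most $k$ large sets can be pairwise disjoint. Call an index $r$ \emph{thick} if $S_r\cup S_{r+1}$ is large, and let $\tau(r)$ count the thick indices in $[1,r]$. There are at most $k$ thick indices of each parity, and $0$ is thick. Therefore $\tau(m)\le2k-1$.

Put $\beta_r=|S_r|+|S_{r+1}|$, and let $l\in S_r$ with $r\ge1$. The fraction of $\mathcal{N}_l$ lying in $S_{r-1}$ is at least $1/(1+\beta_r)\ge n^{-1}e^{-\beta_r/n}$. If $r$ is not thick, this fraction is at least $\epsilon$. We multiply these bounds over consecutive layers, with a factor $1/2$ for each step of $\bm{R}$. Since $\sum_r\beta_r\le2N$ and $(\epsilon/2)^{3N/n}e^{-2N/n}\ge\kappa$, we obtain
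\begin{align}\label{forward}
\sum_{l\in S_r}(\bm{R}^{m-r})_{il}\ge\kappa\,n^{\tau(r)-\tau(m)},\qquad0\le r\le m.
\end{align}
The case $r=0$ gives \eqref{hit}. Applying that case to other starting vertices and using $n_l(\bm{R}^t)_{lj}=n_j(\bm{R}^t)_{jl}$ also gives
\begin{align}\label{backward}
K_{jl}\ge\frac nN\,\kappa\,n^{-\tau(r)},\qquad l\in S_0\cup\dots\cup S_r.
\end{align}

Let $h=2\lfloor k/2\rfloor$. If $\tau(m)\le2h$, choose $r\le m$ with $\tau(r)=\min(h,\tau(m))$. By \eqref{forward}, row $i$ of $\bm{K}$ has mass at least $\kappa n^{-h}$ on $S_r$. By \eqref{backward}, each entry of row $j$ on $S_r$ is at least $(n/N)\kappa n^{-h}$. This proves \eqref{meet} in this case.

Otherwise $k$ is odd, $h=k-1$ and $\tau(m)=2k-1$. Let $r$ be the $k$th positive thick index. There are $k$ thick indices in $[0,r-1]$. Those of the more frequent parity give $(k+1)/2$ disjoint large sets in the layers up to $r$. There are at least $k-2$ thick indices in $[r+2,m]$, and they give $(k-1)/2$ disjoint large sets in the layers from $r+2$ on. This makes $k$ sets, so $S_{r+1}$ is not large.

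By \eqref{forward}, there is a nonnegative row vector $\sigma$, supported on $S_r$ and bounded by row $i$ of $\bm{R}^{m-r}$, with total mass exactly $\kappa n^{-h}$. Then $\sigma\bm{R}$ is bounded by row $i$ of $\bm{K}$, and its entries are at most $\kappa n^{-h-1}=\kappa n^{-k}$. Since $S_{r+1}$ is not large, $\sigma\bm{R}$ has mass at least $(\epsilon/2)\kappa n^{-h}$ on $S_{r-1}\cup S_r$. On that set, \eqref{backward} gives $K_{jl}\ge(n/N)(\sigma\bm{R})_l$. Summing over $l$ proves \eqref{meet}.\hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:tree} and~\ref{thm:typical}}\label{pf:trees}

Let $i,l,j$ be consecutive vertices of a path in a tree. Among the other neighbors of $l$, let $k^+$ agree and $k^-$ disagree with $l$. By \eqref{aij}, the \emph{gain} at an opposed agent $l$ is
\begin{align}\label{gain}
\frac{a_{lj}}{a_{li}}=\begin{cases}1,&s_i=s_j,\\ (1+k^-)/(2+k^+),&s_i\ne s_l=s_j,\\ (2+k^+)/(1+k^-),&s_i=s_l\ne s_j.\end{cases}
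\end{align}

For a fully opposed pattern on a tree, there are $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$. Call this number the conductance of the edge $ij$. The gain is the ratio of two consecutive conductances. Suppose that an edge of conductance $1$ separates two subtrees, each containing an edge of conductance at least $\Gamma$. Since $a_{ij}\le2$, each subtree has $\pi$-mass at least $\Gamma/2$. A nonzero function with $\pi$-mean zero that is constant on each subtree has Rayleigh quotient at most $4/\Gamma$. Hence
\begin{align}\label{cut}
T\ge\Gamma/4.
\end{align}

\emph{Lower bounds in Theorem~\ref{thm:tree}.} A \emph{branch} starts with a path $u_1,u_1',\dots,u_m,u_m'$, where $u_r$ and $u_r'$ have sign $(-1)^r$. Attach three disagreeing leaves to each $u_r$. Continue from $u_m'$ with a tail of at least one vertex, changing sign across every edge of the tail. If $u_1$ is attached to a disagreeing vertex, each of the first $2m$ gains equals $2$.

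For $T_0^{\rm tree}$, join the first vertices of two branches, reversing all signs on the second. Take $m=\lfloor(N-2)/10\rfloor$ and adjust the tails to get $N$ vertices. Then \eqref{cut} gives $T\ge4^{m-1}\ge2^{N/5}/20$.

For $T_1^{\rm tree}$, take one branch with $m=\lfloor(N-3)/5\rfloor$ and precede it by a path $o,u_0'$ of sign $+1$. Only $o$ is unopposed. Define $\pi$ as above on the tree without $o$, scaled so that $\pi_{u_0'}a_{u_0'o}=1$. Its total mass is at least $4^m/2$, so the constant vector has Rayleigh quotient at most $2/4^m$ for $\bm{L}^o$. Thus $T\ge4^m/2\ge4^{N/5}/20$.

\emph{Upper bounds in Theorem~\ref{thm:tree}.} Root the tree at the unopposed agent $o$ if there is one. Otherwise, choose $o$ so that every component of $\mathcal{G}-o$ has at most $N/2$ vertices. Let $M$ be the largest component size and put $\omega=4^{1/5}$. For integers $k\ge0$,
\begin{align*}
1+k\le\omega^{2+k},\qquad1+k/2\le\omega^{2k}.
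\end{align*}
The first inequality is checked directly for $k\le3$ and then follows from $\omega>5/4$. The second follows from $\omega^2>3/2$. The last two cases of \eqref{gain} are therefore at most
\begin{align*}
(\omega/2)\,\omega^{1+k^-}\quad\text{and}\quad(2/\omega)\,\omega^{1+2k^+}.
\end{align*}

Along a path directed away from $o$, these two cases occur alternately. Each agreeing side neighbor is opposed, so it has a child. The exponents $1+k^-$ and $1+2k^+$ thus count disjoint sets of vertices in one component of $\mathcal{G}-o$. Every product of consecutive gains along such a path is at most $2\omega^M$.

Let $\hat\imath$ be the parent of $i\ne o$. Define $e_i$ recursively from the leaves by
\begin{align*}
a_{i\hat\imath}\,e_i=1+\sum_{j\text{ child of }i}a_{ij}e_j,
\end{align*}
and put $h_o=0$ and $h_i=h_{\hat\imath}+e_i$. Then $(\bm{L}h)_i=1$ for $i\ne o$. Each $e_i$ is a sum of at most $N$ terms, and each term is a product of consecutive gains times a factor $1/a_{j\hat\jmath}\le N/2$. Therefore $\max_ih_i\le N^3\omega^M$.

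By Lemma~\ref{lem:hit}, $T\le N^3\omega^M$ if $o$ is unopposed. In the fully opposed case, $\bm{L}$ is self-adjoint for $\pi$. By interlacing, its least nonzero eigenvalue is at least the least eigenvalue of $\bm{L}^o$, so the same bound holds with $M\le N/2$.\hfill$\blacksquare$

\smallskip
\emph{Proof of Theorem~\ref{thm:typical}.} Take a path $u_1,\dots,u_{3m+1}$ and attach $1,0,3,1,0,3,\dots,1$ leaves to its vertices in order. Join the first vertices of two copies. In either copy, let $e_r=1$ if $u_r$ and $u_{r+1}$ agree, and $e_r=0$ otherwise.

Up to a global sign, a pattern on a tree is determined by a free choice of the edges whose ends agree. It is fully opposed exactly when all leaves disagree with their neighbors and no pair $(e_{3r-2},e_{3r-1})$ equals $(1,1)$. For a uniformly chosen fully opposed pattern, the triples $(e_{3r-2},e_{3r-1},e_{3r})$ are therefore independent, with mean $(\frac13,\frac13,\frac12)$.

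By \eqref{gain}, the product of the gains at $u_{3r-2},u_{3r-1},u_{3r}$ is $2^{Y_r}$, where $Y_r=e_{3r-2}-2e_{3r-1}+e_{3r}$ lies in $[-2,2]$ and has mean $1/6$. Hoeffding's inequality bounds the probability of $\sum_rY_r<m/12$ by $e^{-m/1152}$ in each copy. Now apply \eqref{cut} to the joining edge.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:example}}\label{pf:example}

\emph{Reduction.} The states in which all agents of $\mathcal{K}$ share an opinion $\bm{v}_0$ form an invariant manifold. With $O_i=\mathcal{N}_i\setminus\mathcal{K}$ and $\bm{\sigma}_i=\sum_{j\in O_i}(\bm{v}_j-\bm{v}_0)$, we have on it
\begin{align*}
\bm{C}_i=\sum_{j\in O_i}(\bm{v}_j-\bm{v}_0)(\bm{v}_j-\bm{v}_0)^\intercal-\frac{\bm{\sigma}_i\bm{\sigma}_i^\intercal}{N-20+|O_i|}.
\end{align*}
This is a system on $(\mathbb{S}^{d-1})^{21}$ that depends smoothly on $1/N$ near zero. The index $0$ represents $\mathcal{K}$, with $O_0=\mathcal{A}\cup\mathcal{B}\cup\mathcal{Z}$. We first study the limit system, in which the last term is absent.

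\emph{Motion in the plane.} Let $\phi_j$ be the angle from $\bm{v}_0$ to $\bm{v}_j$. The term $j$ of $\bm{C}_i$ gives agent $i$ the angular velocity
\begin{align*}
F(\phi_i,\phi_j)=(1-\cos\phi_j)\sin(2\phi_i-\phi_j).
\end{align*}
Hence $\dot\phi_i=\sum_{j\in O_i}F(\phi_i,\phi_j)-\sum_{j\in O_0}F(0,\phi_j)$.

Place $\mathcal{A},\mathcal{B},\mathcal{Z}$ at $\theta,-\theta,\pi$. The groups $\mathcal{K}$ and $\mathcal{Z}$ are at rest by symmetry, and $\mathcal{A}$ and $\mathcal{B}$ have velocities
\begin{align}\label{scalar}
\pm(1-\cos\theta)(\sin\theta+6\sin3\theta).
\end{align}
Since $\sin\theta+6\sin3\theta=(24\cos^2\theta-5)\sin\theta$, there is a simple zero at $c:=\cos\theta=\sqrt{5/24}$. At this zero, $\sin3\theta=-\frac16\sin\theta$ and $\cos3\theta=-13c/6$.

Write $\xi_i$ for the perturbation of $\phi_i$, and $\xi_{\mathcal{A}},\xi_{\mathcal{B}},\xi_{\mathcal{Z}}$ for the group averages. The linearization is
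\begin{align*}
\dot\xi_i&=(1-c)[(1-24c)\xi_i+(1+14c)\xi_{\mathcal{B}}]+\Omega,&&i\in\mathcal{A},\\
\dot\xi_i&=-2\xi_i+\Omega,&&i\in\mathcal{Z},
\end{align*}
where $\Omega=(\frac72+6c)(\xi_{\mathcal{A}}+\xi_{\mathcal{B}})-16\xi_{\mathcal{Z}}$. The equation on $\mathcal{B}$ follows by exchanging $\mathcal{A}$ and $\mathcal{B}$.

Perturbations with zero sum in one group have eigenvalue $(1-c)(1-24c)<0$ or $-2$. The difference $\xi_{\mathcal{A}}-\xi_{\mathcal{B}}$ has eigenvalue $-38c(1-c)$. The pair $((\xi_{\mathcal{A}}+\xi_{\mathcal{B}})/2,\xi_{\mathcal{Z}})$ evolves by the matrix
\begin{align*}
\begin{pmatrix}133/12&-16\\7+12c&-18\end{pmatrix}.
\end{align*}
Its trace is negative. Its determinant $(384c-175)/2$ is positive, because $(384c)^2=30720>30625=175^2$. Thus all planar modes decay, except the common rotation.

\emph{Motion normal to the plane.} For each of the $d-2$ normal directions, the normal components $\xi_i$, including $i=0$, satisfy the separate linear system
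\begin{align*}
\dot\xi_i=\sum_{j\in O_i}\big[\psi_{ij}(\xi_j-\xi_0)-\psi_{ij}^2\xi_i\big],
\end{align*}
where $\psi_{ij}=\langle\bm{v}_j-\bm{v}_0,\bm{v}_i\rangle$. For $i\in\mathcal{A}$, we have $\psi_{ii}=1-c$ and $\psi_{ij}=-(\frac7{12}+c)$ for $j\in\mathcal{B}$, so $\sum_j\psi_{ij}^2=\frac92+5c$. For $i\in\mathcal{Z}$, we have $\psi_{ii}=2$.

The vector $\xi_i=\cos\phi_i$, with $\phi_0=0$, is an infinitesimal rotation and is stationary. In the variables $\eta_i=\xi_i-\xi_0\cos\phi_i$, we therefore get
\begin{align*}
\dot\xi_0&=-6(1-c)(\eta_{\mathcal{A}}+\eta_{\mathcal{B}})-16\eta_{\mathcal{Z}},\\
\dot\eta_i&=-(\tfrac72+6c)(\eta_i+\eta_{\mathcal{B}})-c\,\dot\xi_0,&&i\in\mathcal{A},\\
\dot\eta_i&=-2\eta_i+\dot\xi_0,&&i\in\mathcal{Z},
\end{align*}
and the symmetric equation on $\mathcal{B}$. Perturbations with zero sum in one group decay. The coordinates $\xi_0$ and $\eta_{\mathcal{A}}-\eta_{\mathcal{B}}$ give two zero eigenvalues. The pair $((\eta_{\mathcal{A}}+\eta_{\mathcal{B}})/2,\eta_{\mathcal{Z}})$ evolves by
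\begin{align*}
\begin{pmatrix}-19/2&16c\\-12(1-c)&-18\end{pmatrix},
\end{align*}
which has negative trace and positive determinant. The limit system thus has exactly $1+2(d-2)=2d-3$ zero eigenvalues, and all others have negative real part. The orbit of the equilibrium under the orthogonal group also has dimension $2d-3$.

\emph{Finite $N$.} By reflection and permutation symmetry, the equilibrium condition for the angles $0,\theta,-\theta,\pi$ remains one scalar equation. The zero of \eqref{scalar} is simple, so the implicit function theorem gives a solution $\theta_N$ for all large $N$. Eigenvalues with negative real part keep this property by continuity, and the $2d-3$ zero eigenvalues persist by orthogonal symmetry. The planar and normal blocks do not depend on $d$, so neither does the required size of $N$.

It remains to consider perturbations supported on $\mathcal{K}$ with zero sum, which complement the tangent space of the invariant manifold. Every neighborhood contains $\mathcal{K}$, so these perturbations leave every $\bm{C}_i$ unchanged to first order. They evolve agent by agent under $\bm{C}-C_{11}\bm{I}$ restricted to $\bm{v}_0^\perp$. Here $\bm{C}$ is the covariance of all agents, the first coordinate axis is $\bm{v}_0$, and the first two axes span the plane.

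By symmetry, $\bm{C}$ is diagonal. We have $C_{11}\to32+12(1-c)^2$ and $C_{22}\le12$, and the other entries vanish. These modes therefore decay for large $N$. The theorem follows from (F3), applied to the orbit.\hfill$\blacksquare$

\end{document}
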